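# Subset Selection for Real Matrices in the Maximum Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $k$ rows, forming a matrix $A$, are retained from a real $m\times n$ matrix $X$ of rank $n$, and that $ZA=I$. We ask how small the largest absolute row sum of $XZ$ can be made. The determinant criterion of de Hoog and Mattheij leads to the bound $\sqrt{nk/j}$, where $j=k+1-n$. For $k=n+1$ we show that the best possible bound lies between $(2n+1)/3$ and its integer part, and so equals $(2n+1)/3$ when $n\equiv1\pmod 3$. For each fixed $j\ge2$ we improve the determinant bound by a factor that tends to $1-1/(50j)$ as $n\to\infty$. When $j$ is a power of 4, no factor below $1-2/j$ is possible. Three applications are given.

## 1 Introduction

When rows are deleted from a matrix, it is often important that the remaining rows reproduce them with small coefficients. Let $X\in\mathbb R^{m\times n}$ have rank $n$, and let $n\le k\le m$. We seek a permutation matrix $P$ and a matrix $Z$ with

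$$PX=\begin{bmatrix}A\\B\end{bmatrix},\qquad A\in\mathbb R^{k\times n},\qquad ZA=I, \tag{1}$$

for which the largest absolute row sum $\|XZ\|_\infty$ is small. This quantity is the Lebesgue constant of a projection onto the range of $X$ that uses only $k$ entries of the data. Put

$$L(n,k)=\sup_{m,X}\ \min_{P,Z}\ \|XZ\|_\infty .$$

The case $k=n$ is Auerbach's lemma. If $|\det A|$ is maximal, Cramer's rule bounds the entries of $XA^{-1}$ by one, so $L(n,n)\le n$. A matrix with $n+1$ rows that sum to zero shows that $L(n,n)=n$.

For $k>n$, de Hoog and Mattheij [5] maximize $\det(A^TA)$. The proof of their Theorem 1 shows that each row of $BA^+$ then has squared Euclidean length at most $n/j$, where $j=k+1-n$. If the rows of $X$ are first repeated, the estimate covers the retained rows too, and the Cauchy–Schwarz inequality gives

$$L(n,k)\le\sqrt{nk/j}. \tag{2}$$

Our purpose is to find how far (2) can be improved when only a few extra rows are kept. Much of the later work concerns Euclidean norms [1, 7] or Hilbert spaces [9]. In the maximum norm, Krieg, Pozharska, Ullrich and Ullrich [8] obtain $O(\sqrt n)$ with $2n$ samples. They ask for the smallest possible norm with $n+n^\alpha$ samples, $0\le\alpha<1$.

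For $\alpha=0$ and real scalars we prove

$$\Big\lfloor\frac{2n+1}{3}\Big\rfloor\le L(n,n+1)\le\frac{2n+1}{3},$$

whereas (2) is about $n/\sqrt2$. A change of criterion is essential, since for odd $n$ the submatrix of maximal determinant can be as poor as (2) allows, whichever $Z$ is used. The quantity $\det(A^TA)$ is the squared Euclidean norm of the vector of maximal minors of $A$. We maximize the weak $\ell_3$ norm of that vector instead. A second criterion improves (2) for every $j\ge2$ once $k+1\ge50j^2$. The relative gain is at least of order $1/j$ as $n\to\infty$, and this is the correct order when $j$ is a power of 4.

The closest earlier work is that of Bukh and Cox [2] on nearly orthogonal vectors. Read dually, it bounds the coefficients of the deleted row when just one row is deleted, that is, when $m=k+1$. In that case it gives $(2n+1)/3$ for $j=2$, and better constants than ours for $j\ge3$. The examples in Theorem 3 are adapted from theirs. Deleting rows one at a time multiplies such bounds, however, and the point of Theorems 1 and 2 is that they hold for every $m$.

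Section 2 contains the two criteria and the examples that limit further improvement. Section 3 applies the case $k=n+1$ to data fitting, to matrices of nearly low rank and to underdetermined systems.

## 2 The Main Results

Throughout, $N=k+1$ and $j=N-n$. For vectors, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the sum of the absolute values. The pseudoinverse of $A$ is $A^+$, and $\mathbf 1$ is a vector of ones.

A *list* is a $k\times n$ matrix whose rows are rows of $X$, with repetitions allowed. It is enough to find a list $A$ and a left inverse $Z$ for which $\|XZ\|_\infty$ is small. Indeed, we may add together the columns of $Z$ that belong to a repeated row, and fill the vacant places with unused rows of $X$ and zero columns of $Z$. This produces (1) without increasing $\|XZ\|_\infty$.

Given a list $A$ of rank $n$ and any row $x^T$ of $X$, write

$$T=\begin{bmatrix}A\\x^T\end{bmatrix}\in\mathbb R^{N\times n},\qquad R=I-TT^+ .$$

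Thus $R$ is the orthogonal projector onto the null space of $T^T$, which has dimension $j$. Let $T_i$ be the list obtained by deleting row $i$ of $T$, so that $T_N=A$. The formula for a rank one change of a determinant gives

$$\det(T_i^TT_i)=R_{ii}\det(T^TT). \tag{3}$$

We begin with one extra row.

**Theorem 1.** *Let $X\in\mathbb R^{m\times n}$ have rank $n$, and let $k=n+1\le m$. Then $P$ and $Z$ in (1) can be chosen so that*

$$\|XZ\|_\infty\le\frac{2n+1}{3}.$$

*Proof.* For a real vector $a$, define

$$\phi(a)=\max_{S\ne\emptyset}\ |S|^{-2/3}\sum_{l\in S}|a_l| .$$

This is unaffected by permuting the entries, changing their signs or inserting zeros. For a list $A$, let $a(A)$ be the vector whose $l$th entry is $(-1)^l$ times the determinant of $A$ with row $l$ removed. Laplace expansion shows that $a(A)^TA=0$.

Choose $A$ to maximize $\phi(a(A))$, and put $a=a(A)$ and $\mu=\phi(a)$. Then $\mu>0$, so $A$ has rank $n$. Let $S$ attain the maximum in the definition of $\phi(a)$, and put $s=|S|$. Define

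$$\eta_l=\begin{cases}\operatorname{sign}a_l,& l\in S,\\ 0,& l\notin S,\end{cases}\qquad w=\frac{\eta}{\mu s^{2/3}} .$$

The entries $a_l$ with $l\in S$ are nonzero, and $a^Tw=1$. Hence $[A\ \ w]$ is nonsingular. Let $Z$ consist of the first $n$ rows of its inverse, so that $ZA=I$ and $Zw=0$.

Now fix a row $x^T$ of $X$ and form $T$. Define a skew-symmetric matrix $D$ of order $N$ by

$$D_{il}=(-1)^{i+l}\det(T\text{ with rows }i,l\text{ removed}),\qquad l<i .$$

Apart from its diagonal zero, row $i$ of $D$ is $(-1)^ia(T_i)^T$. Therefore $DT=0$ and, by the choice of $A$,

$$\sum_{l\in U}|D_{il}|\le\mu|U|^{2/3}\quad\text{for every }i\text{ and every index set }U. \tag{4}$$

Extend $w$ and $\eta$ by a final zero, and put $v=Dw$. Skew-symmetry gives $v^TT=0$ and $v^Tw=0$, and the last entry of $v$ is $\pm1$. Thus $v^T=\pm(-h^T,1)$, where $h^TA=x^T$ and $h$ is orthogonal to the original $w$. These equations force $h^T=x^TZ$. Consequently

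$$1+\|Z^Tx\|_1=\frac{\|D\eta\|_1}{\mu s^{2/3}} . \tag{5}$$

Let $\Sigma$ be a diagonal matrix of signs with $\Sigma D\eta\ge0$. Replacing $D$ by $\Sigma D\Sigma$ and $\eta$ by $\Sigma\eta$ preserves skew-symmetry, (4) and $\|D\eta\|_1$. We may therefore assume that $\|D\eta\|_1=\mathbf 1^TD\eta$.

Let $S_\pm$ be the sets on which $\eta=\pm1$, and let $p_\pm$ be their sizes, so that $p_++p_-=s$. The entries of a principal submatrix of $D$ sum to zero. By (4),

$$\Big|\sum_{l\in S_\pm}\sum_{i=1}^N D_{il}\Big|=\Big|\sum_{l\in S_\pm}\sum_{i\notin S_\pm}D_{li}\Big|\le\mu\,p_\pm(N-p_\pm)^{2/3}.$$

The function $p(N-p)^{2/3}$ is concave on $[0,N]$. Adding the two estimates, we find

$$\|D\eta\|_1\le\mu s\Big(N-\frac s2\Big)^{2/3}=\mu s^{2/3}\Big[s\Big(N-\frac s2\Big)\Big(N-\frac s2\Big)\Big]^{1/3}\le\mu s^{2/3}\,\frac{2N}{3},$$

by the inequality of the arithmetic and geometric means. Now (5) gives $\|Z^Tx\|_1\le 2N/3-1=(2n+1)/3$. $\#$

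Only exchanges of a single row were used. Suppose that such exchanges are made for as long as one of them increases $\phi$ by a factor exceeding $1+\tau$, where $0<\tau\le1$. On termination (4) holds with $(1+\tau)\mu$ in place of $\mu$, and so $1+\|XZ\|_\infty\le2(1+\tau)(n+2)/3$.

A convenient initial list consists of the $n$ rows chosen by the pivoted QR algorithm [3] and any further row. No maximal minor of $X$ exceeds $n!$ times the product of the absolute pivots. Hence $\phi$ starts within a factor $(n+1)^{1/3}n!$ of its maximum, and $O(\tau^{-1}n\log(n+1))$ exchanges suffice.

For larger $k$ we keep the pseudoinverse, and multiply the determinant by a factor that favours unequal diagonal entries in $I-AA^+$. The fourth moment inequality used below plays a similar part in [2] and [6].

**Theorem 2.** *Let $X\in\mathbb R^{m\times n}$ have rank $n$, and let $n<k\le m$. Then $P$ and $Z$ in (1) can be chosen so that*

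$$1+\|XZ\|_\infty\le\frac{k+1}{\sqrt j}\Big(1-\frac1{50j}\Big).$$

*Proof.* Theorem 1 covers $j=2$, so let $j\ge3$. Put $g(u)=u^2$ for $0\le u\le2$ and $g(u)=4u-4$ for $u\ge2$. For a list $A$ of rank $n$, let $\rho_1,\dots,\rho_k$ be the diagonal entries of $I-AA^+$, and define

$$\Psi(A)=\det(A^TA)\,\exp\Big[\frac{j}{8N}\sum_{l=1}^k g\Big(\frac{N\rho_l}{j}\Big)\Big].$$

Choose $A$ to maximize $\Psi$, take $Z=A^+$, and form $T$ and $R$ from an arbitrary row $x^T$ of $X$.

Let $\langle\cdot\rangle$ denote the average over $l=1,\dots,N$. Since $R$ is an orthogonal projector of rank $j$, there are $z_l\in\mathbb R^j$ with $NR_{il}=z_i^Tz_l$ and $\langle zz^T\rangle=I$. Put

$$r_l=\|z_l\|^2,\qquad t_{il}=z_i^Tz_l/\|z_i\| ,$$

where from now on $i$ is restricted to indices with $r_i>0$. By (3), these include $N$. We have

$$\langle r\rangle=j,\qquad\langle t_i^2\rangle=1,\qquad t_{il}^2\le r_l .$$

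The shortest null vector of $T^T$ with last entry one is $Re_N/R_{NN}$. Its other entries therefore form the vector $-Z^Tx$, and

$$1+\|Z^Tx\|_1=\frac{N\beta}{\sqrt{r_N}},\qquad\beta=\langle|t_N|\rangle\le1 .$$

As $e^{-1/(46j)}\le1-1/(50j)$, it suffices to prove

$$\log\frac{r_N}{j\beta^2}\ge\frac1{23j}. \tag{6}$$

This is immediate if $r_N\ge1.05j$, so assume that $r_N<1.05j$.

We first express the maximality of $\Psi$ in these variables. The projector onto the null vectors of $T^T$ whose $i$th entry vanishes is $R-Re_ie_i^TR/R_{ii}$. It is $I-T_iT_i^+$ with a zero row and column inserted, and its diagonal entries are $(r_l-t_{il}^2)/N$. With (3), the inequality $\Psi(T_i)\le\Psi(T_N)$ becomes

$$r_ie^{V_i}\le r_Ne^{V_N},\qquad V_i=\frac j8\Big\langle g\Big(\frac{r-t_i^2}{j}\Big)\Big\rangle .$$

Since $0\le g'\le4$, every $V_i$ lies between $V-\frac12$ and $V$, where $V=\frac j8\langle g(r/j)\rangle$. Hence

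$$r_*:=\max_l r_l\le e^{1/2}r_N<1.75j,$$

and only the quadratic part of $g$ occurs. Setting $d_l=r_*-r_l\ge0$, we obtain

$$8jV_i=\langle r^2\rangle-2r_*+1+\Delta_i,\qquad\Delta_i=\big\langle(t_i^2-1)^2+2d\,t_i^2\big\rangle\ge0 .$$

It follows that

$$r_i\exp\Big(\frac{\Delta_i}{8j}\Big)\le j\lambda,\qquad\lambda:=\frac{r_N}{j}\exp\Big(\frac{\Delta_N}{8j}\Big). \tag{7}$$

In particular $j\le r_*\le j\lambda$. Moreover $\Delta_N\le\langle t_N^2(t_N^2+2d)\rangle\le2r_*\le4j$, so $\lambda<1.75$.

Next we bound $\lambda$ from below. Consider the tensor with entries

$$\tfrac13(\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),\qquad 1\le a,b,c,d\le j .$$

Its squared Euclidean norm is $j(j+2)/3$, and its inner product with $\langle z^{\otimes4}\rangle$ is $\langle r^2\rangle\ge j^2$. The Cauchy–Schwarz inequality gives

$$\frac1{N^2}\sum_{i,l}(z_i^Tz_l)^4=\|\langle z^{\otimes4}\rangle\|^2\ge\frac{3j^3}{j+2}\ge\frac{9j^2}{5}.$$

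Since $\Delta_i\ge\langle t_i^4\rangle-1$ and $r_i\le j\lambda$,

$$\frac1N\sum_i r_i\Delta_i\ge\frac1{N^2}\sum_{i,l}\frac{(z_i^Tz_l)^4}{r_i}-j\ge\frac{9j}{5\lambda}-j .$$

On summing (7) over $i$ and using $e^y\ge1+y$, we find

$$\lambda\ge1+\frac1{8j}\Big(\frac9{5\lambda}-1\Big).$$

If $\lambda\le1+1/(11j)$, then $\lambda\le34/33$ and the bracket is at least $127/170>8/11$, a contradiction. Thus

$$1+\frac1{11j}<\lambda<2. \tag{8}$$

Finally we bound $\Delta_N$ from above. Write $b=|t_{Nl}|$ and $d=d_l$, so that $b^2+d\le r_*$. We have

$$b^2\le2(b-1)^2+2,\qquad (b+1)^2+4d\le4r_*+2\le8j .$$

Therefore

$$(b^2-1)^2+2db^2\le(b-1)^2\big[(b+1)^2+4d\big]+4d\le8j(b-1)^2+4d .$$

Here $\langle(b-1)^2\rangle=2(1-\beta)\le-2\log\beta$ and $\langle d\rangle=r_*-j\le j(\lambda-1)$. Averaging gives

$$\frac{\Delta_N}{8j}\le-2\log\beta+\frac{\lambda-1}{2},$$

and the definition of $\lambda$ then yields

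$$\log\frac{r_N}{j\beta^2}\ge\log\lambda-\frac{\lambda-1}{2}.$$

The right side increases on $[1,2]$. By (8), with $y=1/(11j)\le1/33$, it is at least

$$\frac{y(1-y)}{2}\ge\frac{16}{363j}>\frac1{23j}.$$

This proves (6). $\#$

If $N\ge50j^2$, then $N(1-1/(50j))\le n$, so Theorem 2 is strictly stronger than (2).

We turn to lower bounds, which apply to every method of selection. Part (b) uses the following result [4]. If $j\ge4$ is a power of 4, then $\mathbb R^j$ has $j/2+1$ orthonormal bases such that any two vectors from different bases have inner product $\pm j^{-1/2}$.

**Theorem 3.** *Suppose that either*

*(a) $j=2$ and $\theta=\lfloor2N/3\rfloor$, or*

*(b) $j\ge4$ is a power of 4, $N\ge M:=j(j+2)/2$ and $\theta=(1+j^{3/2}/2)\lfloor N/M\rfloor$.*

*Then there is an $X\in\mathbb R^{N\times n}$ of rank $n$ for which every choice in (1) has $\|BZ\|_\infty\ge\theta-1$.*

*Proof.* We shall construct a matrix $E$ of order $N$ with

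$$E_{ii}=1,\qquad|E_{il}|\le1,\qquad\operatorname{rank}(\theta I-E)\le n. \tag{9}$$

Take $X$ of rank $n$ whose range contains the columns of $\theta I-E$. Suppose that row $i$ of $X$ is a combination of the other rows with coefficients $h_l$. The same relation holds among the entries of column $i$ of $\theta I-E$, and so

$$\theta-1=-\sum_{l\ne i}h_lE_{li}\le\|h\|_1 . \tag{10}$$

Since $B=(BZ)A$, this is the required bound.

For (a), divide the indices into three classes whose sizes $p_1,p_2,p_3$ differ by at most one. Then $p_\alpha\le\theta\le p_\alpha+p_\gamma$ for $\alpha\ne\gamma$. The numbers $w_\alpha=\theta/p_\alpha-1$ are nonnegative, and

$$w_\alpha w_\gamma=1+\frac{\theta(\theta-p_\alpha-p_\gamma)}{p_\alpha p_\gamma}\le1,\qquad\alpha\ne\gamma .$$

Let $E_{il}$ be $1$ within a class, and $-\sqrt{w_\alpha w_\gamma}$ between classes $\alpha$ and $\gamma$. If $v$ has the value $y_\alpha/p_\alpha$ on each class $\alpha$, then $(\theta I-E)v$ has the value $\sqrt{w_\alpha}\sum_\gamma\sqrt{w_\gamma}\,y_\gamma$ there. Hence the null space of $\theta I-E$ has dimension at least two.

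For (b), let $G$ be the Gram matrix of the $M$ vectors in the bases described above. It has the eigenvalue $j/2+1$ with multiplicity $j$. The matrix $E_0=\sqrt j\,G-(\sqrt j-1)I$ has unit diagonal, entries in $\{0,\pm1\}$, and the eigenvalue $1+j^{3/2}/2$ with multiplicity $j$. Take the Kronecker product of $E_0$ with the matrix of ones of order $\lfloor N/M\rfloor$, and append an identity block to reach order $N$. The resulting matrix satisfies (9). $\#$

Combining the upper and lower bounds gives the following two statements.

**Corollary 1.** *For every $n\ge1$,*

$$\Big\lfloor\frac{2n+1}{3}\Big\rfloor\le L(n,n+1)\le\frac{2n+1}{3}.$$

*In particular, $L(n,n+1)=(2n+1)/3$ when $n\equiv1\pmod3$.*

**Corollary 2.** *Fix $j\ge2$ and let $k=n+j-1$. Then*

$$\limsup_{n\to\infty}\frac{L(n,k)}{\sqrt{nk/j}}\le1-\frac1{50j}.$$

*If $j$ is a power of 4, the corresponding lower limit is at least $j/(j+2)>1-2/j$.*

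We have not determined the exact asymptotic constant for any $j\ge3$.

The restriction to real matrices in Theorem 1 is necessary. Let $C$ be a skew-symmetric matrix of order four with off-diagonal entries $\pm1$ and $C^2=-3I$. Then $E_0=I+\sqrt{-1}\,C$ has the double eigenvalue $1+\sqrt3$. When $4$ divides $N$, the Kronecker construction gives a complex example with $\theta=(1+\sqrt3)N/4>2N/3$.

The last result of this section shows that the improvements cannot come from a closer analysis of the determinant criterion, or from replacing $A^+$ by another left inverse.

**Theorem 4.** *Let $k>n$, with $k$ even or $n$ odd, and let $\varepsilon>0$. There is an $X\in\mathbb R^{(k+1)\times n}$ of rank $n$ for which exactly one set of $k$ rows maximizes $\det(A^TA)$, and for this set every left inverse $Z$ satisfies*

$$\|BZ\|_\infty\ge\sqrt{nk/j}-\varepsilon .$$

*Proof.* The parity assumption allows us to choose $j-1$ nonzero frequencies modulo $k$ that form a set closed under negation. Let $F$ be the orthogonal projector onto the corresponding Fourier vectors. It is real, its diagonal entries are $(j-1)/k$, and $F\mathbf 1=0$. Let the columns of $A$ be a basis of the null space of $F$, and put

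$$X=\begin{bmatrix}A\\c\,\mathbf 1^TA\end{bmatrix},\qquad0<c<\sqrt{\frac n{jk}} .$$

The null space of $X^T$ is the orthogonal sum of the range of $F$, extended by a zero, and the span of $(-c\mathbf 1^T,1)^T$. With $T=X$ we therefore have

$$R_{NN}=\frac1{1+kc^2},\qquad R_{ll}=\frac{j-1}{k}+\frac{c^2}{1+kc^2}\quad(l\le k).$$

Thus $(1+kc^2)(R_{NN}-R_{ll})=n/k-jc^2>0$, and (3) shows that $A$ is the only maximizer.

Any $h$ with $h^TA=c\mathbf 1^TA$ differs from $c\mathbf 1$ by a vector in the range of $F$. Hence $\|h\|_1\ge\mathbf 1^Th=kc$. It remains to take $c$ close to its upper limit. $\#$

## 3 Some Applications

The three problems below are counterparts of those treated in Euclidean norms in [5]. We write

$$\kappa=\frac{2(n+2)}3,$$

and take $E$ and $\theta=\lfloor\kappa\rfloor$ from Theorem 3(a). Each bound is exactly sharp when $n\equiv1\pmod3$.

Consider first the recovery of a function from samples by means of an $n$-dimensional model. Interpolation at $n$ well chosen points has uniform error at most $n+1$ times the best possible; see [8, 10]. One further sample reduces this factor by about a third when $n$ is large.

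**Lemma 1.** *Let $V$ be an $n$-dimensional space of real continuous functions on a compact space $K$. There is a projection $\Pi$ onto $V$, using at most $n+1$ function values, such that $\|\Pi\|\le\kappa-1$ and*

$$\|f-\Pi f\|_\infty\le\kappa\,\min_{v\in V}\|f-v\|_\infty$$

*for every real continuous $f$. For suitable $K$ and $V$, no deterministic method using $n+1$ values, linear or not, achieves a factor below $\lfloor\kappa\rfloor$.*

*Proof.* Use as rows the values of a basis of $V$ at the points of $K$. These rows form a compact set, so the maximum in the proof of Theorem 1 is attained and that proof applies. It gives $\|\Pi\|\le\kappa-1$. The error bound follows from $f-\Pi f=(I-\Pi)(f-v)$.

For the converse, take $K=\{1,\dots,n+2\}$ and let $V$ be the range of the matrix in Theorem 3(a). By (9), each coordinate vector $e_i$ is within $1/\theta$ of $(I-E/\theta)e_i\in V$. Let $i$ be a point that the method does not sample when all the values it receives are zero. It returns the same answer for $e_i$ and $-e_i$, and so has error at least one for one of them. $\#$

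Secondly, suppose that a matrix is only close to having rank $n$, and that it is to be approximated using its own rows. The norm in which the rows are measured may be arbitrary.

**Lemma 2.** *Let $y_1,\dots,y_m$, with $m\ge n+1$, lie within distance $\delta$ of an $n$-dimensional subspace of a real normed space. Then some $n+1$ of these vectors span a subspace within distance $\kappa\delta$ of every $y_i$. The factor cannot in general be less than $\lfloor\kappa\rfloor$.*

*Proof.* Choose $x_i$ in the given subspace with $\|y_i-x_i\|\le\delta$. If all the $x_i$ vanish, any choice will do. Otherwise apply Theorem 1 to their coordinates in a basis of their span, which has dimension at most $n$. We obtain a set $S$ of at most $n+1$ indices with

$$x_i=\sum_{l\in S}h_{il}x_l,\qquad\sum_{l\in S}|h_{il}|\le\kappa-1 .$$

Hence $\|y_i-\sum_{l\in S}h_{il}y_l\|\le\kappa\delta$, and $S$ may be enlarged if necessary.

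For the converse, take the $n+2$ coordinate vectors of $\mathbb R^{n+2}$ with the maximum norm. As in Lemma 1, we may take $\delta=1/\theta$. Each of these vectors is at distance one from the span of the others. $\#$

Finally, consider the underdetermined system $X^Tu=f$. We wish to fix in advance a small set of unknowns that will serve for every right-hand side. Let $u_f$ denote a solution of least $\ell_1$ norm.

**Lemma 3.** *Let $X\in\mathbb R^{m\times n}$ have rank $n<m$. There is a set of $n+1$ indices such that, for every $f$, the system has a solution $u$ supported on that set with*

$$\|u\|_1\le\frac{2n+1}{3}\,\|u_f\|_1 .$$

*This solution depends linearly on $f$. Even without linearity, the factor cannot in general be less than $\lfloor(2n+1)/3\rfloor$.*

*Proof.* With $A$ and $Z$ from Theorem 1, give the selected unknowns the values

$$Z^Tf=(XZ)^Tu_f .$$

Since $A^TZ^T=I$, this is a solution, and its $\ell_1$ norm is at most $\|XZ\|_\infty\|u_f\|_1$.

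For the converse, use the matrix of Theorem 3(a) and let $f^T$ be the deleted row. Then $\|u_f\|_1\le1$, while (10) gives $\|u\|_1\ge\theta-1$. $\#$
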